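\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Short Proofs for Tensor Neural Networks\\ and Their Numerical Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Jin and Xie showed that the tensor product Gauss rule, applied to a polynomial in a tensor
neural network and its derivatives, can be evaluated with work that grows only polynomially in the
dimension. In this paper, we give a short proof of this theorem. The product rule and the fast
splitting scheme are one finite sum, taken by columns in the first case and by rows in the second.
The proof yields an explicit error bound and saves a factor equal to the polynomial degree in the
complexity bound. We also give a short duality proof that tensor neural networks are dense in $H^m$.
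It uses no universal approximation theorem and covers every non-polynomial activation function
in $H^m_{\rm loc}(\R)$.

\vskip0.3cm {\bf Keywords.} Tensor neural network, Gauss quadrature, double counting,
computational complexity, approximation in Sobolev space.
\vskip0.2cm {\bf AMS subject classifications.} 65D32, 65Y20, 41A30, 68T07
\end{abstract}

\section{Introduction}

Neural network methods for high-dimensional partial differential equations, such as the deep Ritz
method \cite{EYu}, minimize a loss function given by integrals over a domain in $\R^d$. A product
rule with $N$ points in each direction has $N^d$ nodes, so these integrals are usually estimated by
random sampling, which converges slowly.

Separation of variables offers another way. Sums of products of one-dimensional functions, known as
the CP format, can be differentiated, multiplied and integrated factor by factor
\cite{BeylkinMohlenkamp,Hackbusch}, and tensor trains have a similar calculus \cite{Oseledets}.
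Wang, Jin and Xie \cite{WJX} took neural networks as the factors and called the result a tensor neural
network (TNN). Their main theorem \cite[Theorem 3]{WJX} concerns polynomials in a TNN and its
derivatives. It says that a splitting scheme made of one-dimensional Gauss sums equals the full
product rule, has the Gauss order of accuracy, and has complexity polynomial in $d$. They also showed
that TNNs are dense in the Sobolev space $H^m$ \cite[Theorem 1]{WJX}.

The proof of the main theorem in \cite{WJX} expands the powers of the derivatives, their products,
the integrand and finally the integral into separated terms. The theorem is restated with the same
bound in \cite{ChenFuWangXie}, and a tensor train counterpart of the scheme, based on Kronecker
products of the cores, appears in \cite[Section 3.1.2]{WWCT}. The density theorem is proved in
\cite{WJX} in three stages: separate the variables, approximate each factor by a network, and estimate
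the error of the products. The recent proof for tensor trains \cite[Theorem 2.2]{WWCT} follows this
plan and shortens the last stage by telescoping.

The purpose of this paper is to give shorter, self-contained proofs of both theorems. For the main
theorem, we place the one-dimensional factors in a table with one row for each coordinate and one
column for each factor of the integrand. Each summation index then occurs in a single row or a single
column, and the two schemes are the two ways of carrying out one sum. This replaces the expansions
(25)--(27) of \cite{WJX} by the one-line identity (\ref{eq_key}), in which coefficients, derivatives
and powers are all treated alike. Like the earlier arguments, it rests on the distributive law; the
gain is in the number of steps. For the density theorem, one orthogonality argument replaces the three
stages.

The ideas that we use are known in other settings. Summing out either side of a bipartite product is
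the standard computation for restricted Boltzmann machines \cite{Smolensky} and a case of the
generalized distributive law \cite{AjiMcEliece}. Estimating the error of a product rule one coordinate
at a time is classical; see, for example, \cite[Section 3.6]{VST}. Duality proofs of density for neural
networks go back to \cite{Cybenko,Hornik}, and Choi and Han \cite{ChoiHan} use duality for products of
neurons whose activation function lies in a Sobolev space on the whole line. Producing monomials by
smoothing the activation function and differentiating in the weight is the device of Leshno, Lin,
Pinkus and Schocken \cite{Leshno}; see also \cite{Pinkus}.

Section \ref{Section_TNN} recalls the TNN and proves the density theorem.
Section \ref{Section_Quadrature}, which needs only the definition (\ref{def_TNN}), describes the two
quadrature schemes and proves the main theorem. Section \ref{Section_Conclusions} summarizes the
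simplifications. The approximation rate that \cite[Theorem 2]{WJX} takes from sparse grid theory is a
separate result, which we neither use nor reprove.

\section{Tensor neural network}\label{Section_TNN}

\subsection{The architecture}

Let $\Omega=\Omega_1\times\cdots\times\Omega_d$ be a product of bounded open intervals. For each $i$,
take a neural network with input $x_i\in\Omega_i$ and $p$ outputs
$\phi_{i,1}(x_i),\dots,\phi_{i,p}(x_i)$. The TNN with these $d$ subnetworks is
\begin{equation}\label{def_TNN}
\Psi(x)=\sum_{j=1}^p\prod_{i=1}^d\phi_{i,j}(x_i).
\end{equation}
We write $\partial_i=\partial/\partial x_i$ and
$D^\beta=\partial_1^{\beta_1}\cdots\partial_d^{\beta_d}$ for $\beta\in\mathbb N_0^d$. The inner product
of $H^m(\Omega)$ is $\langle f,g\rangle=\sum_{|\beta|\le m}\int_\Omega D^\beta f\,D^\beta g\,dx$.

\subsection{Density of TNN in Sobolev space}

As in \cite{WJX}, the activation function $\sigma$ is not a polynomial. We also take
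$\sigma\in H^m_{\rm loc}(\R)$, which is exactly the condition for all neurons $\sigma(ax_i-b)$,
$a\ne0$, to lie in $H^m(\Omega_i)$. This admits $\sin$ and $\tanh$ for every $m$, and ReLU for $m\le1$.

Recall that polynomials are dense in $H^m(\Omega)$. Indeed, the restrictions of functions in
$C_c^\infty(\R^d)$ are dense, because a box satisfies the segment condition
\cite[Theorem 3.22]{Adams}. Such a function is the sum of its Fourier series on a large cube, and each
term of this series is the sum of its Taylor series. Both series converge uniformly on
$\overline\Omega$ together with all their derivatives.

\begin{theorem}[{\cite[Theorem 1]{WJX}}]\label{theorem_density}
Let $m\in\mathbb N_0$, and let $\sigma\in H^m_{\rm loc}(\R)$ not be almost everywhere equal to a
polynomial. For every $f\in H^m(\Omega)$ and $\varepsilon>0$, there is a TNN (\ref{def_TNN}), whose
subnetworks have one hidden layer with activation function $\sigma$, such that
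$\|f-\Psi\|_{H^m(\Omega)}<\varepsilon$.
\end{theorem}

\begin{proof}
Every linear combination of the products $\prod_i\sigma(a_ix_i-b_i)\in H^m(\Omega)$, with $a_i>0$ and
$b_i\in\R$, is a TNN of this kind. So it suffices to show that a function $g\in H^m(\Omega)$ orthogonal
to all these products is zero.

Fix $\gamma\in\mathbb N_0^d$. Since $\sigma$ is not a polynomial, the distribution
$\sigma^{(\gamma_i)}$ is nonzero. Hence there is $\eta_i\in C_c^\infty(\R)$ for which the smooth
function $\sigma_i=\sigma*\eta_i$ satisfies $\sigma_i^{(\gamma_i)}(0)=1$. Integrating the orthogonality
relation against $\prod_i\eta_i(b_i)\,db$ gives
\[
\Big\langle g,\ \prod_{i=1}^d\sigma_i(a_ix_i)\Big\rangle=0\qquad\text{for all }a\in(0,\infty)^d.
\]
Here Fubini's theorem applies because, for fixed $a$, the products are bounded in $H^m(\Omega)$ when $b$
ranges over a compact set. The function $\prod_i\sigma_i(a_ix_i)$ is smooth in $(a,x)\in\R^{2d}$ and
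$\Omega$ is bounded, so we may apply $\partial_{a_1}^{\gamma_1}\cdots\partial_{a_d}^{\gamma_d}$ and let
$a\to0$ inside the inner product. The result is $\langle g,x^\gamma\rangle=0$. Thus $g$ is orthogonal to
all polynomials, and $g=0$.
\end{proof}

\begin{remark}
The proof in \cite{WJX} starts by identifying $H^m(\Omega)$ with
$H^m(\Omega_1)\otimes\cdots\otimes H^m(\Omega_d)$. For $m\ge1$ and $d\ge2$, this has to be read as a
density statement, since the Hilbert tensor product is the smaller space of dominating mixed smoothness
(see, for example, \cite[Section 2.1]{KorolevEigel}). That proof also needs a one-dimensional universal
approximation theorem in the $H^m$-norm. Neither ingredient is used above.
\end{remark}

\section{Quadrature schemes for TNN}\label{Section_Quadrature}

In this section, we state the two schemes of \cite{WJX} and prove the main theorem. For positive
integers $m$ and $k$, let
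\[
\mathcal B=\big\{\beta\in\mathbb N_0^d:\ |\beta|\le m\big\},\qquad
\mathcal A=\big\{\alpha=(\alpha_\beta)_{\beta\in\mathcal B}\in\mathbb N_0^{\mathcal B}:\ |\alpha|\le k\big\},
\]
where $|\beta|$ and $|\alpha|$ are the sums of the entries. Let $\Psi$ be a TNN (\ref{def_TNN}) with $m$
times differentiable factors. The integrand is a polynomial of degree at most $k$ in the derivatives of
$\Psi$, with coefficients of rank at most $q$:
\begin{equation}\label{def_F}
F(x)=\sum_{\alpha\in\mathcal A}A_\alpha(x)\prod_{\beta\in\mathcal B}\big(D^\beta\Psi(x)\big)^{\alpha_\beta},
\qquad
A_\alpha(x)=\sum_{j=1}^q\prod_{i=1}^dB_{i,j,\alpha}(x_i).
\end{equation}
The functions $B_{i,j,\alpha}\in L^2(\Omega_i)$ are understood to have given values at the quadrature
points.

Let $x_i^{(n_i)}$ and $w_i^{(n_i)}$, $1\le n_i\le N_i$, be the Gauss points and weights on $\Omega_i$.
We use only that the weights are positive and that the rule is exact for polynomials of degree less than
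$2N_i$. Put $N=\max_iN_i$, $\underline N=\min_iN_i$ and $h=\max_i|\Omega_i|$. For $n=(n_1,\dots,n_d)$,
put $x^{(n)}=(x_1^{(n_1)},\dots,x_d^{(n_d)})$ and $w^{(n)}=\prod_iw_i^{(n_i)}$. The \emph{product
scheme} \cite[(29)]{WJX} is
\begin{equation}\label{def_Q}
Q(F)=\sum_nw^{(n)}F(x^{(n)}).
\end{equation}

For $\alpha\in\mathcal A$, let $s=|\alpha|$, and let $\beta^1,\dots,\beta^s$ be a list in which each
$\beta$ occurs $\alpha_\beta$ times. The $\alpha$-term of $F$ is then
$A_\alpha\,D^{\beta^1}\Psi\cdots D^{\beta^s}\Psi$. Given $n$ and
$J=(j_0,\dots,j_s)\in\{1,\dots,q\}\times\{1,\dots,p\}^s$, define a table $M=M(\alpha,n,J)$ with rows
$i=1,\dots,d$ and columns $r=0,\dots,s$ by
\[
M_{i0}=B_{i,j_0,\alpha}\big(x_i^{(n_i)}\big),\qquad
M_{ir}=\phi_{i,j_r}^{(\beta^r_i)}\big(x_i^{(n_i)}\big)\quad(1\le r\le s).
\]
For example, if $d=2$, the table of the term $A_\alpha\,\Psi\,\partial_1\Psi$ is
\[
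M=\begin{pmatrix}
B_{1,j_0,\alpha}(x_1^{(n_1)})&\phi_{1,j_1}(x_1^{(n_1)})&\phi'_{1,j_2}(x_1^{(n_1)})\\[3pt]
B_{2,j_0,\alpha}(x_2^{(n_2)})&\phi_{2,j_1}(x_2^{(n_2)})&\phi_{2,j_2}(x_2^{(n_2)})
\end{pmatrix}.
\]
The \emph{splitting scheme} is
\begin{equation}\label{def_S}
S(F)=\sum_{\alpha\in\mathcal A}\ \sum_J\ \prod_{i=1}^d
\Big(\sum_{n_i=1}^{N_i}w_i^{(n_i)}\prod_{r=0}^{s}M_{ir}\Big).
\end{equation}
This is \cite[(30)]{WJX} term for term: the indices called $\ell$ and $j_{\beta,\ell}$ there are our
$j_0$ and $j_1,\dots,j_s$.

\begin{theorem}[Main theorem; {\cite[Theorem 3]{WJX}}]\label{theorem_main}
Let $F$ be given by (\ref{def_F}), with $\Psi$ of the form (\ref{def_TNN}).
\begin{enumerate}
\item[\rm(i)] The two schemes are equivalent: $S(F)=Q(F)$.
\item[\rm(ii)] Let $T_1\ge1$ bound the work for one evaluation of a one-dimensional function, that is,
of one entry $M_{ir}$. Then (\ref{def_S}) can be computed with work
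\begin{equation}\label{eq_cost}
\mathcal O\big(dqT_1kp^k((d+1)^m+1)^kN\big).
\end{equation}
In particular, the work is $\mathcal O\big(dqT_1k^2p^k((d+m)^m+k)^kN\big)$, the bound of \cite{WJX}.
\item[\rm(iii)] The schemes have accuracy of order $2\underline N$. They are exact if $F$ is a
polynomial of degree less than $2\underline N$ in each variable, and whenever
$F\in C^{2\underline N}(\overline\Omega)$,
\begin{equation}\label{eq_error}
\Big|S(F)-\int_\Omega F\,dx\Big|\le
2|\Omega|\,\frac{(h/2)^{2\underline N}}{(2\underline N)!}
\sum_{i=1}^d\big\|\partial_i^{2\underline N}F\big\|_{L^\infty(\Omega)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $\alpha$. The index $n_i$ occurs only in row $i$ of $M$, and the index $j_r$ only in column $r$.
Therefore
\begin{equation}\label{eq_key}
\sum_J\prod_i\Big(\sum_{n_i}w_i^{(n_i)}\prod_rM_{ir}\Big)
\;=\;\sum_{J,\,n}w^{(n)}\prod_{i,\,r}M_{ir}
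\;=\;\sum_nw^{(n)}\prod_r\Big(\sum_{j_r}\prod_iM_{ir}\Big).
\end{equation}
By (\ref{def_F}) and (\ref{def_TNN}), the last bracket is $A_\alpha(x^{(n)})$ for $r=0$ and
$D^{\beta^r}\Psi(x^{(n)})$ for $r\ge1$. Summing over $\alpha$ gives $S(F)=Q(F)$.

(ii) In (\ref{def_S}) there are at most $|\mathcal A|\cdot qp^k\cdot d\cdot N$ choices of
$(\alpha,J,i,n_i)$. Each needs at most $k+1$ evaluations and $\mathcal O(k)$ arithmetic operations.
Every $D^\beta$ with $\beta\in\mathcal B$ is a product of $m$ factors taken from
$1,\partial_1,\dots,\partial_d$, so $|\mathcal B|\le(d+1)^m$. In the same way,
$|\mathcal A|\le(|\mathcal B|+1)^k$. This gives (\ref{eq_cost}).

(iii) Put $\nu=2\underline N$. Let $Q_i$ and $I_i$ denote the Gauss rule and the integral in the variable
$x_i$. Both have norm $|\Omega_i|$ on $C(\overline\Omega_i)$, and they agree on polynomials of degree
less than $\nu$. Subtracting from $F$ its Taylor polynomial in $x_i$ of degree $\nu-1$ at the midpoint
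of $\Omega_i$, we get
\[
|(Q_i-I_i)F|\le2|\Omega_i|\,\frac{(h/2)^\nu}{\nu!}\,\|\partial_i^\nu F\|_{L^\infty(\Omega)}.
\]
Operators in different variables commute, so
\[
Q(F)-\int_\Omega F\,dx=\sum_{i=1}^dQ_1\cdots Q_{i-1}\,I_{i+1}\cdots I_d\,(Q_i-I_i)F.
\]
Together with (i), this gives (\ref{eq_error}). Exactness is the case in which all $\partial_i^\nu F$
vanish.
\end{proof}

\begin{remark}
Parts (i) and (ii) use no property of the points and weights. They hold for any one-dimensional rules,
with $N$ the largest number of points in one direction. For composite Gauss rules with at least
$\underline N$ points in each subinterval, add the estimates (\ref{eq_error}) over the cells of the mesh.
This gives (\ref{eq_error}) with $h$ equal to the mesh size, and so proves, with an explicit constant,
the rate $\mathcal O(h^{2\underline N}/(2\underline N)!)$ stated for smooth $F$ in
\cite[Remark 1]{WJX}.
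\end{remark}

\section{Conclusions}\label{Section_Conclusions}

We have reproved the quadrature theorem and the density theorem of Wang, Jin and Xie without weakening
either statement. The simplifications are the following.
\begin{enumerate}
\item The equivalence of the two schemes is the single identity (\ref{eq_key}), and the complexity bound
is a count of the indices on its left side. The identity also shows where the saving comes from. Its
outer sum has up to $N^d$ terms on the right and at most $qp^k$ terms on the left, so exchanging rows
and columns moves the exponent from the dimension to the degree.
\item Density in $H^m(\Omega)$ follows by differentiating one orthogonality relation in the weights. No
tensor product of Sobolev spaces, universal approximation theorem or error estimate for products is
needed.
\end{enumerate}

\end{document}
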